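\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ep}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\sort}{sort}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\title{Sharp Error Probability Bounds for Binary Relay Trees\\ with Crummy Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary hypothesis testing in a binary relay tree whose $N$ independent sensors fail with probability $q<1$ and otherwise have error probabilities $\alpha,\beta>0$ with $\alpha+\beta<1$. Messages are single bits, and a relay is silent exactly when both of its children are. Let $a,b,\kappa$ be the binary logarithms of $1/\alpha,1/\beta,1/q$, and let $\Phi=ab-(a-\kappa)_+(b-\kappa)_+$. For the balanced tree with likelihood-ratio fusion and $N$ above an explicit threshold, the negative logarithm of the total error probability lies between $(1-\ep)\sqrt{N\Phi/2}-2$ and $\sqrt{N\Phi}$. Here $\ep\to0$ as $\alpha,\beta\to0$, uniformly in $q$, and neither leading constant can be improved. No binary tree, whatever rules its nodes use, exceeds $\sqrt{N(\Phi+4)}$. For fixed $q\in(0,1)$, the optimum over all binary trees and rules is asymptotic to $\sqrt{N\kappa(a+b)}$ as $N\to\infty$ and then $\alpha,\beta\to0$. For fixed sensors, we also find the prefactor of the error probability of likelihood-ratio fusion on the balanced tree. These results correct and sharpen bounds of Zhang, Pezeshki, Moran, Howard, and Chong.
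\end{abstract}

\section{Introduction}

In \emph{decentralized detection} \cite{Tenney}, a fusion center must choose between two hypotheses from compressed reports of $N$ sensors. How well it can do depends on the network that carries the reports.

With conditionally independent sensors, the error probability is exponentially small in $N$ for the parallel architecture \cite{Tsi}, but only sub-exponentially small for a tandem \cite{tandem}. Trees of bounded height retain exponential decay \cite{tree}, and node failures in such trees are analyzed in \cite{fail}.

Among trees of unbounded height, the basic example is the balanced binary relay tree with likelihood-ratio fusion. Its total error probability $P_N$ tends to $0$ \cite{Gubner}, and $\log P_N^{-1}=\Theta(\sqrt N)$ \cite{Z12}. (All logarithms are binary.) Zhang, Pezeshki, Moran, Howard, and Chong \cite{Z11} introduced \emph{crummy} sensors, which fail to transmit with probability $q_0$. Let $\alpha_0,\beta_0$ be the error probabilities of a working sensor, and let $L_0=\alpha_0+\beta_0$. The main theorem of \cite{Z11} states that, for even height and $(\alpha_0,\beta_0,q_0)$ in a certain invariant region,
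\begin{equation}\label{eq:old}
\log P_N^{-1}=\sqrt N\log L_0^{-1}+O(\log N).
\end{equation}
This is not correct as stated, as we explain after Theorem~\ref{thm:main}. The later paper \cite[Theorem 2]{Z13} assumes in addition that, at every level, the silence probability is at most $C$ times the total error probability. It proves
\begin{equation}\label{eq:later}
\sqrt N\bigl(\log L_0^{-1}-\log(6C+2)\bigr)\le\log P_N^{-1}\le\sqrt N\bigl(\log L_0^{-1}+1\bigr),
\end{equation}
with a further factor $\sqrt2$ lost on each side for odd height. These are the best bounds we know of for this model. They do not show what failures cost: the upper bound does not involve $q_0$, and the lower bound is vacuous for $q_0\ge1/6$.

Arbitrary fusion rules have been studied without failures. Kanoria and Montanari \cite{KM} bound the product of the two error exponents on regular trees. A product bound also underlies the inequality of Moore and Shannon \cite{MS} between the length, width, and size of a contact network, which was followed by optimal size bounds for amplification by read-once formulas \cite{Val,Bop,DZ}. Optimal fusion with failures, and with rules that vary from node to node, are raised as open problems in \cite{Zsub}.

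In this paper, we show that the cost of failures is governed by one function $\Phi$ of the sensor parameters, defined in \eqref{eq:Phi}. We use the transmission model of \cite{Z11} and assume throughout that $\alpha_0,\beta_0>0$, $L_0<1$, and $q_0<1$. We need no invariant region and no relation between $q_0$ and $L_0$.
\begin{itemize}
\item For accurate sensors and $N$ above an explicit threshold, $\log P_N^{-1}$ lies essentially between $\sqrt{N\Phi/2}$ and $\sqrt{N\Phi}$, uniformly in $q_0$. Both constants are sharp (Theorem~\ref{thm:main}).
\item The upper bound extends to all binary trees and all fusion rules, up to a factor that tends to $1$ for accurate sensors (Theorem~\ref{thm:conv}). If $L_0$ is merely bounded away from $1$, the order $\sqrt{N\Phi}$ is still achieved and optimal for large $N$ (Corollary~\ref{cor:all}).
\item For fixed sensors, $P_N=(c_N+o(1))2^{-G\sqrt N}$, where $G$ depends on the sensors and on the parity of the height. We identify $c_N$, whose limit points lie in $[1/2,3/4]$ (Theorem~\ref{thm:exact}).
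\item For fixed $q_0\in(0,1)$, the best exponent over all binary trees and rules is asymptotic to $\sqrt{N\log q_0^{-1}\log(\alpha_0\beta_0)^{-1}}$ as $N\to\infty$ and then $\alpha_0,\beta_0\to0$ (Theorem~\ref{thm:best}).
\end{itemize}
For example, take $q_0=1/2$ and $\alpha_0=\beta_0=2^{-\ell}$ with $\ell$ large. Then \eqref{eq:later} places the coefficient of $\sqrt N$ between $0$ and $\ell$. We place it between $(1-o(1))\sqrt\ell$ and $\sqrt{2\ell}$.

\section{Problem Formulation}

The hypotheses $H_0$ and $H_1$ are equally likely, with associated measures $\PP_0$ and $\PP_1$. The sensors are the $N$ leaves of a rooted tree in which every other node has two children. They are independent given the hypothesis. Under either hypothesis a sensor is silent with probability $q_0$, and we denote silence by $\ast$. A working sensor sends a bit with Type I error probability $\alpha_0$ and Type II error probability $\beta_0$.

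A relay that receives $(\ast,\ast)$ is silent. On any other input it sends a bit. A \emph{strategy} specifies this bit for every relay and input, together with the decision of the root. Different nodes may use different rules, and they may use randomness that is independent of the hypothesis and the sensors. We measure a strategy by
\[
E=\PP_0(\text{the root decides }H_1)+\PP_1(\text{the root decides }H_0),
\]
which is twice its Bayes error probability.

The strategy of \cite{Z11}, which we call \emph{likelihood-ratio fusion}, runs on the balanced tree of height $k=\log N$. Let $q_k=q_0^{2^k}$ be the silence probability at level $k$, and let $\alpha_k,\beta_k$ be the error probabilities there, conditioned on the node not being silent. A node at level $k+1$ forwards a lone bit. It combines two bits by OR if $\alpha_k\le\beta_k$, and by AND otherwise. Given that it is not silent, it receives two bits with probability $\theta_k=(1-q_k)/(1+q_k)$. Hence, if $\alpha_k\le\beta_k$,
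\begin{equation}\label{eq:rec}
\alpha_{k+1}=\alpha_k+\theta_k\alpha_k(1-\alpha_k),\qquad
\beta_{k+1}=\beta_k-\theta_k\beta_k(1-\beta_k),
\end{equation}
and otherwise the roles of $\alpha$ and $\beta$ are exchanged. As in \cite{Z11}, put $L_k=\alpha_k+\beta_k$ and $P_N=L_{\log N}$. The value of $E$ for this strategy is $E_N=q_0^N+(1-q_0^N)P_N$.

We work with the exponents
\[
a=\log\alpha_0^{-1},\qquad b=\log\beta_0^{-1},\qquad \kappa=\log q_0^{-1}\in(0,\infty].
\]
Write $s\wedge t=\min\{s,t\}$ and $t_+=\max\{t,0\}$, and set
\[
M=\max\{a,b\},\qquad \mu=a\wedge b,\qquad \nu=\mu\wedge\kappa .
\]
Note that $M>1$. Our bounds are expressed through
\begin{equation}\label{eq:Phi}
\Phi=\Phi(a,b,\kappa)=ab-(a-\kappa)_+(b-\kappa)_+=
\begin{cases}ab,&\kappa\ge\mu,\\ \kappa(a+b-\kappa),&\kappa\le\mu.\end{cases}
\end{equation}
This is the area of the union of the rectangles $[0,a]\times[0,b\wedge\kappa]$ and $[0,a\wedge\kappa]\times[0,b]$. It satisfies $M\nu\le\Phi\le2M\nu$, and $\Phi/\kappa$ is nonincreasing in $\kappa$.

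\section{The evolution of the error and failure exponents}

We first check that the errors tend to $0$ from every initial state.

\begin{Proposition}\label{prop:burn}
For all $k$, we have $L_{k+1}\le L_k$ and $L_{k+2}\le\bigl(1-\theta_k^2(1-L_0)/3\bigr)L_k$. In particular, $L_k\to0$.
\end{Proposition}

\begin{proof}
Put $d_k=|\alpha_k-\beta_k|$ and $v_k=\alpha_k(1-\alpha_k)+\beta_k(1-\beta_k)$. By \eqref{eq:rec},
\[
L_{k+1}=L_k-\theta_kd_k(1-L_k),\qquad d_{k+1}=|d_k-\theta_kv_k|.
\]
So $L_k$ is nonincreasing, and $d_k+d_{k+1}\ge\theta_k\max\{d_k,v_k\}$. Say $\alpha_k\le\beta_k$. Since $L_k<1$, we have $v_k\ge2\alpha_k(1-\alpha_k)\ge\alpha_k$, and so $L_k=d_k+2\alpha_k\le3\max\{d_k,v_k\}$. As $\theta_k$ is nondecreasing,
\[
L_k-L_{k+2}\ge\theta_k(1-L_0)(d_k+d_{k+1})\ge\theta_k^2(1-L_0)L_k/3.\qedhere
\]
\end{proof}

Let $\sort$ arrange a pair of numbers in nonincreasing order. This operation preserves coordinatewise inequalities and is $1$-Lipschitz in the maximum norm. Define
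\[
(x_k,y_k)=\sort(\log\alpha_k^{-1},\log\beta_k^{-1}),\qquad K_k=\log q_k^{-1}=2^k\kappa.
\]
In these coordinates, one step of fusion is close to the piecewise linear map
\[
T_k(x,y)=\sort\bigl(x,\;y+(y\wedge K_k)\bigr).
\]

\begin{Proposition}\label{prop:step}
With $e_k=K_k\wedge2$, we have, coordinatewise,
\[
T_k(x_k,y_k)-(e_k,e_k)\le(x_{k+1},y_{k+1})\le T_k(x_k,y_k).
\]
\end{Proposition}

\begin{proof}
Drop the index $k$ and assume $\alpha\le\beta$. By \eqref{eq:rec}, $\alpha$ is multiplied by $1+\theta(1-\alpha)$. This factor is at least $1$ and at most $2/(1+q)\le2\wedge q^{-1}$. So the exponent $x$ falls by an amount in $[0,e_k]$. Next, $\beta$ is multiplied by
\[
1-\theta+\theta\beta=\frac{2q+(1-q)\beta}{1+q}.
\]
This factor is at least $\max\{q,\beta\}$ and at most $1\wedge3\max\{q,\beta\}$. So the exponent $y$ rises by $(y\wedge K)-\zeta$, where $0\le\zeta\le K\wedge\log3$.
\end{proof}

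This suggests comparing the true trajectory with
\begin{equation}\label{eq:XY}
(X_0,Y_0)=(M,\mu),\qquad (X_{k+1},Y_{k+1})=T_k(X_k,Y_k).
\end{equation}
The relative error of the comparison is bounded independently of $k$ and $q_0$. Put
\[
\ep=\ep(\mu)=\frac{12+2(\log\mu)_+}{\mu}.
\]

\begin{Proposition}\label{prop:comp}
For all $k$, we have $(1-\ep)(X_k,Y_k)\le(x_k,y_k)\le(X_k,Y_k)$.
\end{Proposition}

\begin{proof}
The map $T_k$ is monotone, so the upper bound follows from Proposition~\ref{prop:step} by induction.

For the lower bound, let $\lambda_k=1-\sum_{j<k}e_j/Y_j$. We claim that $(x_k,y_k)\ge\lambda_k(X_k,Y_k)$. This holds for $k=0$, and it is trivial from the first $k$ with $\lambda_k<0$ onward. For $\lambda\in[0,1]$ we have $T_k(\lambda X,\lambda Y)\ge\lambda T_k(X,Y)$. So if the claim holds at $k$ and $\lambda_k\ge0$, then
\[
(x_{k+1},y_{k+1})\ge\lambda_k(X_{k+1},Y_{k+1})-(e_k,e_k)\ge\lambda_{k+1}(X_{k+1},Y_{k+1}),
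\]
because $X_{k+1}\ge Y_{k+1}\ge Y_k$.

It remains to show that $\sum_je_j/Y_j\le\ep$. Let $j_0$ be the first index with $K_{j_0}\ge\mu$. The values $K_j$ below $2$ sum to less than $4$, and at most $(\log\mu)_+$ values lie in $[2,\mu)$. Since $Y_j\ge\mu$, the indices $j<j_0$ contribute at most $(4+2(\log\mu)_+)/\mu$.

Next, $Y_{j+2}\ge Y_j+(Y_j\wedge K_j)$. Indeed, either $Y_{j+1}$ equals the right side, or $X_{j+1}$ does and the following step raises $Y_{j+1}=X_j$ to at least that value. By induction, $Y_{j_0+2i+1}\ge Y_{j_0+2i}\ge2^i\mu$. Hence the indices $j\ge j_0$ contribute at most $8/\mu$.
\end{proof}

The function $\Phi$ enters because it doubles at every step of \eqref{eq:XY}, with at most one exception.

\begin{Proposition}\label{prop:Y}
If $N=2^k\ge2M/\nu$, then $Y_k\le K_k$, $Y_{k+2}=2Y_k$, and $N\Phi/2\le Y_k^2\le N\Phi$.
\end{Proposition}

\begin{proof}
Call level $j$ \emph{settled} if $Y_j\le K_j$ and $X_j\le2Y_j$. A step replaces $Y_j$ by a number in $[Y_j,2Y_j]$, so each of these two conditions persists once it holds. At a settled level $(X_{j+1},Y_{j+1})=(2Y_j,X_j)$, and therefore $Y_{j+2}=2Y_j$.

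We first show that level $k$ is settled. If $Y_k>K_k$, then $Y_j>K_j$ for all $j\le k$, so $X_j+Y_j-K_j$ is constant for $j\le k$. This gives $N\nu\le K_k<X_k+Y_k-K_k=a+b-\kappa<2M$, a contradiction. If $X_k>2Y_k$, then $X_j>2Y_j$ for all $j\le k$, so the same coordinate has been raised at every step. Then $X_k=M$ and, by induction, $Y_k\ge2^k\nu$. This gives $N\nu<M/2$, again a contradiction.

Now put $\Phi_j=\Phi(X_j,Y_j,K_j)$. If $Y_j\le K_j$, the first case of \eqref{eq:Phi} applies at levels $j$ and $j+1$ and gives $\Phi_{j+1}=2\Phi_j$. If $Y_j>K_j$ and $X_j\ge2K_j$, the second case applies at both levels and gives the same identity. If every step before level $k$ is of one of these kinds, then $X_kY_k=N\Phi$, and the result follows from $Y_k\le X_k\le2Y_k$.

Otherwise, let $j<k$ be the first exception, and write $X,Y,K$ for the values at level $j$. Then $K<Y\le X<2K$, and $F:=2^j\Phi=K(X+Y-K)$. Level $j+1$ has the pair $(Y+K,X)$ and is settled. Thus $Y_{j+1}=X$ and $Y_{j+2}=Y+K$. Using $2F-X(Y+K)=(2K-X)(Y-K)\ge0$, we get
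\begin{gather*}
F\le K(2X-K)\le X^2\le X(Y+K)\le2F,\\
2F\le2K(Y+K)\le(Y+K)^2\le2X(Y+K)\le4F.
\end{gather*}
These are the required bounds at levels $j+1$ and $j+2$. The identity $Y_{i+2}=2Y_i$ for $i\ge j+1$ carries them to all higher levels.
\end{proof}

\section{Error probability bounds}

\subsection{Likelihood-ratio fusion}

Propositions~\ref{prop:comp} and~\ref{prop:Y} give bounds for trees of either parity.

\begin{Theorem}\label{thm:main}
Let $\alpha_0,\beta_0>0$, $\alpha_0+\beta_0<1$, and $0\le q_0<1$. For every $N=2^k$, likelihood-ratio fusion satisfies
\begin{equation}\label{eq:PY}
(1-\ep)Y_k-1\le\log P_N^{-1}\le Y_k.
\end{equation}
If $N\ge2M/\nu$, then
\begin{equation}\label{eq:main}
(1-\ep)\sqrt{N\Phi/2}-2\le\log E_N^{-1}\le\log P_N^{-1}\le\sqrt{N\Phi}.
\end{equation}
\end{Theorem}

\begin{proof}
We have $2^{-y_k}\le P_N\le2\cdot2^{-y_k}$, so \eqref{eq:PY} follows from Proposition~\ref{prop:comp}. If $N\ge2M/\nu$, then $K_k\ge Y_k\ge y_k$, and hence $P_N\le E_N\le q_k+P_N\le3\cdot2^{-y_k}$. Now apply Propositions~\ref{prop:comp} and~\ref{prop:Y}. (If $\ep\ge1$, the lower bound is trivial.)
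\end{proof}

By \eqref{eq:PY}, the ratio $(\log P_N^{-1})/Y_k$ tends to $1$ as $\mu\to\infty$, uniformly in $N$, $q_0$, and $M$. For $q_0=0$ and $a=b$, we have $Y_k=2^{\lfloor k/2\rfloor}a$. This equals $\sqrt{N\Phi}$ for even $k$ and $\sqrt{N\Phi/2}$ for odd $k$, so neither leading constant in \eqref{eq:main} can be improved. The explicit lower bounds are useful only when $\ep<1$, which holds for $\mu\ge21$. Less accurate sensors are covered by Theorem~\ref{thm:exact} and Corollary~\ref{cor:all}.

Theorem~\ref{thm:main} contradicts \eqref{eq:old}. The state $\alpha_0=\beta_0=2^{-10}$, $q_0=1/2$ lies in the invariant region of \cite{Z11}, which contains the diagonal. For this state \eqref{eq:old} gives $\log P_N^{-1}\sim9\sqrt N$, whereas \eqref{eq:main} gives at most $\sqrt{19N}$. The slip in \cite{Z11} occurs when $L_{k+2}=a_kL_k^2$ is iterated: the earlier factors $a_k$ must also be squared at each later step. This is accounted for in \eqref{eq:later}.

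\subsection{Arbitrary trees and fusion rules}

We now allow any binary tree and any strategy, and the sensors need not be identical. In the next two propositions, all failure probabilities are positive.

Order the symbols by $0<\ast<1$. Call a deterministic rule $f$ \emph{monotone} if $f(0,0)=0$, $f(1,1)=1$, and $f$ is nondecreasing in the product order on the eight inputs other than $(\ast,\ast)$. We regard the root as a relay whose output $u$ is the decision, with a guess if $u=\ast$. Whatever the guess,
\begin{equation}\label{eq:root}
E=\PP_0(u=1)+\PP_1(u\ne1).
\end{equation}
The following is the standard reduction to likelihood-ratio tests \cite{Tsi,KM}, adapted to silent inputs.

\begin{Proposition}\label{prop:mono}
On any binary tree, $E$ is minimized by a strategy all of whose rules are monotone.
\end{Proposition}

\begin{proof}
By averaging, some deterministic strategy is optimal. We modify it node by node, from the leaves upward. We maintain the property that at each treated node the outputs $0$ and $1$ have positive probability, and their likelihood ratios $\PP_1/\PP_0$ are below and above $1$, respectively. This holds at the leaves. Silence always has likelihood ratio $1$.

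Take a node whose children have been treated. The likelihood ratio $\Lambda(z)$ of its input pair $z$ is increasing in each coordinate. With all other rules fixed, conditional independence gives
\[
E=c+\sum_{z\ne(\ast,\ast)}f(z)\,\PP_0(z)\bigl(c_0+c_1\Lambda(z)\bigr),
\]
where $c,c_0,c_1$ do not depend on the rule $f$ of this node. So we may take $f$ to be the indicator of $c_0+c_1\Lambda<0$. At the root, this is the test $\Lambda>1$. Elsewhere, if $f$ is constant, replace it by the test $\Lambda>1$ and let the parent substitute the old constant for any bit it receives from this node. If $f$ is nonconstant and decreasing in $\Lambda$, complement it and let the parent undo the change.

None of these changes increases $E$. The resulting rule is a nonconstant increasing threshold test in $\Lambda$, so it is monotone, and its output $1$ has a strictly larger likelihood ratio than its output $0$. These two ratios lie on opposite sides of $1$, because $\PP_0(u\ne\ast)=\PP_1(u\ne\ast)$.
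\end{proof}

The output $u$ of a node defines two tests, according to whether silence is read as $0$ or as $1$. Their error exponents are $(A,B')$ and $(A',B)$, where
\begin{align*}
A&=-\log\PP_0(u=1),& A'&=-\log\PP_0(u\ne0),\\
B&=-\log\PP_1(u=0),& B'&=-\log\PP_1(u\ne1).
\end{align*}
When all rules are monotone, these are finite, with $A'\le A$ and $B'\le B$. Associate with the node the region
\[
R=\bigl([0,A]\times[0,B']\bigr)\cup\bigl([0,A']\times[0,B]\bigr),
\]
whose area is
\[
W=AB'+A'(B-B')=A'B+(A-A')B'.
\]
Without failures, $W$ is the product of exponents used in \cite{KM}, the analogue of length times width in \cite{MS}. With failures, the product $AB$ is too large to give the right bound, but the area $W$ is still nearly subadditive.

We will use the elementary inequality
\begin{equation}\label{eq:Q}
\log\frac1Q\cdot\log\frac1{1-Q}\le1\qquad(0<Q<1).
\end{equation}
Its left side is symmetric about $1/2$. On $(0,1/2)$ its derivative has the sign of $(1-Q)\ln(1-Q)-Q\ln Q$, which is concave there and vanishes at both ends. So the maximum is at $Q=1/2$.

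\begin{Proposition}\label{prop:area}
In a strategy with monotone rules, a node whose children have areas $W_1,W_2$ has area $W\le W_1+W_2+2$.
\end{Proposition}

\begin{proof}
Subscripts $1,2$ refer to the children, and $Q_i$ is the probability that $u_i=\ast$. The statement is invariant under exchanging the children. It is also invariant under exchanging the hypotheses together with the bits. We use both symmetries below.

\emph{Case 1: $f$ forwards every lone bit, and $f(0,1)=f(1,0)$.} We may assume that the common value is $0$. Then $u=0$ exactly when some input is $0$, so $A'=A_1'+A_2'$ and $B\le B_1\wedge B_2$. The event $\{u_1=1,u_2\ne0\}$ implies $u=1$, so $A\le A_1+A_2'$. Thus $A-A'\le A_1-A_1'$, and likewise $A-A'\le A_2-A_2'$. The event $\{u_1\ne1,u_2\ne1\}$ implies $u\ne1$, so $B'\le B_1'+B_2'$. Therefore
\[
W=A'B+(A-A')B'\le\sum_{i=1}^2\bigl(A_i'B_i+(A_i-A_i')B_i'\bigr)=W_1+W_2.
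\]

\emph{Case 2: $f$ forwards every lone bit, and $f(0,1)\ne f(1,0)$.} We may assume that $u=u_1$ if $u_1\ne\ast$, and $u=u_2$ otherwise. Then $A\le A_1$ and $B\le B_1$, and also
\[
A\le A_1'+A_2,\quad A'\le A_1'+A_2',\quad B\le B_1'+B_2,\quad B'\le B_1'+B_2'.
\]
Since $R\subset[0,A_1]\times[0,B_1]$, a point $(s,t)\in R\setminus R_1$ has $s>A_1'$ and $t>B_1'$. The four displayed inequalities then give $(s-A_1',t-B_1')\in R_2$. So $R$ is covered by $R_1$ and a translate of $R_2$, and $W\le W_1+W_2$.

\emph{Case 3: some lone bit is not forwarded.} We may assume $f(1,\ast)=0$. By monotonicity, there is $\tau\in\{0,\ast,1\}$ such that $u=1$ exactly when $u_1\ge\tau$ and $u_2=1$. Thus $A=\sigma+A_2$, where $\sigma$ is $0$, $A_1'$, or $A_1$ for $\tau=0,\ast,1$, respectively. We always have $B'\le B_2'$. In addition, $B'\le B_1$ if $\tau=\ast$, and $B'\le B_1'$ if $\tau=1$. In each case $\sigma B'\le W_1$, so
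\begin{equation}\label{eq:first}
AB'\le W_1+A_2B_2'.
\end{equation}
Next, $B-B'=\log\bigl(1+Q_1Q_2/\PP_1(u=0)\bigr)$. Each of the events $\{u_1\ne\ast,u_2=\ast\}$ and $\{u_2=0\}$ implies $u=0$. These two events give, respectively,
\begin{equation}\label{eq:gap}
B-B'\le\log\frac1{1-Q_1},\qquad B-B'\le B_2-B_2'.
\end{equation}
If $\tau\le\ast$, then $\{u_1=\ast,u_2\ne0\}$ implies $u\ne0$, so $A'\le\log Q_1^{-1}+A_2'$. By \eqref{eq:Q} and \eqref{eq:gap},
\[
A'(B-B')\le1+A_2'(B_2-B_2').
\]
If $\tau=1$, the rule is symmetric in the children, so the first bound in \eqref{eq:gap} also holds with $Q_2$. Since $A'\le\log Q_1^{-1}+\log Q_2^{-1}$, inequality \eqref{eq:Q} gives $A'(B-B')\le2$. In both cases, adding \eqref{eq:first} completes the proof.
\end{proof}

Summing over the tree bounds the performance of every strategy.

\begin{Theorem}\label{thm:conv}
Consider any strategy on any binary tree with $N$ sensors. Suppose that each sensor has positive error probabilities with sum below $1$, and failure probability below $1$. If $\Phi^{(i)}$ is the value of \eqref{eq:Phi} for sensor $i$, then
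\begin{equation}\label{eq:conv1}
\log E^{-1}\le\Bigl(\sum_{i=1}^N\bigl(\Phi^{(i)}+4\bigr)\Bigr)^{1/2}.
\end{equation}
For identical sensors and every $q_0\in[0,1)$, we also have
\begin{equation}\label{eq:conv2}
\log E^{-1}\le(1+\delta)\sqrt{N\Phi},\qquad
\delta=\max\Bigl\{\frac2{\sqrt M},\frac4{M\mu}\Bigr\}.
\end{equation}
\end{Theorem}

\begin{proof}
By continuity we may assume that all failure probabilities are positive. By Proposition~\ref{prop:mono} we may assume that all rules are monotone.

Consider a leaf with exponents $a,b,\kappa$, and put $c=-\log(1-2^{-\kappa})$. It has $A=a+c$, $B=b+c$, $A'\le a\wedge\kappa$, and $B'\le b\wedge\kappa$. By the description of $\Phi$ as an area and by \eqref{eq:Q}, its area is at most $\Phi+2c\kappa\le\Phi+2$. There are $N-1$ other nodes, so Proposition~\ref{prop:area} gives $W\le\sum_i(\Phi^{(i)}+4)$ at the root. By \eqref{eq:root},
\[
\log E^{-1}\le A\wedge B'\le\sqrt{AB'}\le\sqrt W.
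\]
This proves \eqref{eq:conv1}. The bound also holds for a decision based on a single sensor, where \eqref{eq:root} at the leaf is the least possible error, and for a decision based on no sensor, where $E=1$.

For \eqref{eq:conv2}, put $\kappa'=2/\sqrt M$. Then $\delta=4/\bigl(M(\mu\wedge\kappa')\bigr)\ge\kappa'$. If $\kappa\ge\kappa'$, then $4\le\delta M\nu\le\delta\Phi$, and \eqref{eq:conv1} suffices.

If $\kappa<\kappa'$, we generate the failures in two independent stages. First retain each sensor with probability
\[
\rho=\frac{1-2^{-\kappa}}{1-2^{-\kappa'}}\le\frac{\kappa}{\kappa'}(1+\kappa'),
\]
where we used $t/(1+t)\le1-e^{-t}\le t$. Then let each retained sensor fail with probability $2^{-\kappa'}$. Condition on the retained set, and let $n$ be its size. Delete the subtrees with no retained sensor. Absorb each relay left with one child into the next rule above it, or into the final decision. This leaves a strategy on a binary tree with $n$ sensors.

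By \eqref{eq:conv1}, the conditional error is at least $2^{-\sqrt{n(\Phi'+4)}}$, where $\Phi'=\Phi(a,b,\kappa')$. This expression is convex in $n$, so Jensen's inequality gives $\log E^{-1}\le\sqrt{N\rho(\Phi'+4)}$. Finally, $\kappa\Phi'/\kappa'\le\Phi$ and $4\kappa/\kappa'\le4\nu/(\mu\wedge\kappa')=\delta M\nu\le\delta\Phi$. Hence $\rho(\Phi'+4)\le(1+\delta)^2\Phi$.
\end{proof}

Thus, for $N\ge2M/\nu$, no change of rules or of the shape of the binary tree can multiply the exponent of likelihood-ratio fusion by more than $\sqrt2+o(1)$ as $\mu\to\infty$, whatever the failure probability.

\section{Asymptotic Rates}

We first keep the sensors fixed and let $N$ grow. We then treat sensors that almost always fail, and finally sensors that almost never err.

\subsection{Asymptotic decay rate}

We use a familiar device for doubly exponential sequences (cf.\ \cite{AS}). If $z_{j+1}=2z_j-c+r_j$ with $r_j\to0$, then
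\begin{equation}\label{eq:AS}
z_j=g2^j+c+o(1),\qquad\text{where } g=z_0-c+\sum_{i\ge0}2^{-i-1}r_i.
\end{equation}
Indeed, the remainder is exactly $-\sum_{i\ge j}2^{j-i-1}r_i$. Applied to the two-step bounds of \cite{Z11,Z13}, the same summation would determine $\log P_N^{-1}$ up to a bounded term. The next theorem identifies that term. Put $D_k=x_k-y_k=|\log(\alpha_k/\beta_k)|$.

\begin{Theorem}\label{thm:exact}
Fix $\alpha_0,\beta_0>0$ with $\alpha_0+\beta_0<1$, and fix $q_0\in[0,1)$. There are constants $G_{\rm even},G_{\rm odd}>0$ such that, for $N=2^k$ and $G$ chosen according to the parity of $k$,
\[
P_N=(c_N+o(1))\,2^{-G\sqrt N}.
\]
Moreover, one of the following holds.
\begin{enumerate}
\item[(i)] $D_k\to\infty$, and $c_N=1/2$.
\item[(ii)] Along the $k$ of one parity, $\limsup D_k\le1$ and $D_{k+2}=|2D_k-1|+o(1)$. For these $k$,
\[
c_N=\frac{2^{D_k/2}+2^{-D_k/2}}{\sqrt8},\qquad c_{2N}=2^{-(1+D_k)/2}.
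\]
\end{enumerate}
In either case,
\[
G\sqrt N+\log(4/3)-o(1)\le\log P_N^{-1}\le G\sqrt N+1+o(1).
\]
\end{Theorem}

\begin{proof}
By Proposition~\ref{prop:burn}, $y_k\to\infty$. By Propositions~\ref{prop:comp} and~\ref{prop:Y}, $y_k=O(2^{k/2})$, so $(1-\theta_k)2^{y_k}\le2q_k2^{y_k}\to0$. Thus, up to factors $1+o(1)$, the recursion \eqref{eq:rec} doubles the smaller error and squares the larger one:
\begin{equation}\label{eq:late}
(x_{k+1},y_{k+1})=\sort(x_k-1,\,2y_k)+o(1).
\end{equation}
Put $w_k=x_k-2y_k$. If $w_k\le1$, then
\begin{equation}\label{eq:swap}
(x_{k+1},y_{k+1})=(2y_k,\,x_k-1)+o(1),
\end{equation}
and $w_{k+1}=2-2D_k+o(1)\le2+o(1)$. If $w_k>1$ and $k$ is large, then $w_{k+1}=w_k-1-2y_k+o(1)\le w_k-1$. It follows that $\limsup w_k\le2$.

Suppose first that $D_k\to\infty$. By \eqref{eq:late}, $D_{k+1}=|w_k-1|+o(1)$, so $w_k\to-\infty$. Then \eqref{eq:swap} holds for all large $k$, and $y_{k+2}=2y_k-1+o(1)$. Applying \eqref{eq:AS} along each parity gives $y_k=G\sqrt N+1+o(1)$. Since $P_N=2^{-y_k}(1+2^{-D_k})$, we obtain (i).

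Otherwise, $D_k$ has a bounded subsequence along one parity. Restrict $k$ to that parity. Whenever $D_k\le y_k$, we have $w_k\le0$, so \eqref{eq:swap} and \eqref{eq:late} give
\[
(x_{k+2},y_{k+2})=\sort(2y_k-1,\,2x_k-2)+o(1).
\]
Consequently,
\begin{equation}\label{eq:tent}
D_{k+2}=|2D_k-1|+o(1),\qquad x_{k+2}+y_{k+2}=2(x_k+y_k)-3+o(1).
\end{equation}
For large such $k$ we have $y_{k+2}\ge2y_k-3$ and $D_{k+2}\le2D_k+2$. Hence
\[
y_{k+2}-D_{k+2}-5\ge2(y_k-D_k-5).
\]
The right side is positive far along the bounded subsequence. By induction, $D_k\le y_k$, and therefore \eqref{eq:tent}, holds for all large $k$ of this parity.

Fix $\gamma>0$. If $D_k\ge1+\gamma$ at an index beyond which the errors in \eqref{eq:tent} are below $\gamma/2$, then $D_k-1$ grows by a factor of at least $3/2$ at every later step. This contradicts the existence of a bounded subsequence, so $\limsup D_k\le1$.

By \eqref{eq:AS} and \eqref{eq:tent}, $x_k+y_k=2G\sqrt N+3+o(1)$ for some $G$. The formula for $c_N$ follows from $P_N=2^{-(x_k+y_k)/2}(2^{D_k/2}+2^{-D_k/2})$. At the next level, \eqref{eq:swap} gives $D_{k+1}\to\infty$ and
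\[
y_{k+1}=G\sqrt N+(1+D_k)/2+o(1).
\]
This is the formula for $c_{2N}$, with the constant $G/\sqrt2$ for the other parity.

In both cases, all limit points of $c_N$ lie in $[1/2,3/4]$. Since $P_N\to0$, both constants $G$ are positive.
\end{proof}

By Theorem~\ref{thm:main}, $(1-\ep)\sqrt{\Phi/2}\le G\le\sqrt\Phi$. The constants can also be enclosed as tightly as desired. Regard the nodes at level $m$ as sensors, and run \eqref{eq:XY} from $(x_m,y_m)$ for the finitely many steps needed to reach a settled level. Then \eqref{eq:PY} determines both constants up to a factor $1-\ep(y_m)=1-O(m2^{-m/2})$.

\subsection{Asymptotically bad sensors}

To let $q_0\to1$ with sensors of ordinary accuracy, we need a lower bound that does not require $\mu$ to be large.

\begin{Corollary}\label{cor:all}
For each $\eta\in(0,1)$ there is $C=C(\eta)$ with the following property. Suppose that $\alpha_0,\beta_0>0$, $L_0\le1-\eta$, $0\le q_0<1$, and $N=2^k\ge CM/\nu$. Then likelihood-ratio fusion has $\log E_N^{-1}\ge C^{-1}\sqrt{N\Phi}$, and every strategy on every binary tree with $N$ such sensors has $\log E^{-1}\le C\sqrt{N\Phi}$.
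\end{Corollary}

\begin{proof}
All implied constants depend only on $\eta$. Since $M>1$ and $\mu\ge\eta$, the upper bound follows from \eqref{eq:conv2}.

If $\mu\ge64$, then $\ep\le3/8$. For $N\ge2M/\nu$ we have $NM\nu\ge2\cdot64^2$, so \eqref{eq:main} gives
\begin{equation}\label{eq:third}
\log E_N^{-1}\ge\tfrac58\sqrt{NM\nu/2}-2\ge\tfrac13\sqrt{NM\nu}.
\end{equation}
This suffices, because $\Phi\le2M\nu$.

If $\mu<64$, then $\nu=\Theta(1\wedge\kappa)$. Let $m_0$ be the first level with $K_{m_0}\ge1$. Then $2^{m_0}=\Theta(1/\nu)$, $\sum_{j<m_0}K_j<2$, and $\theta_j\ge1/3$ for $j\ge m_0$. By Proposition~\ref{prop:burn}, $y_m\ge64$ for some $m$ with $m_0\le m\le m_0+O(1)$. Proposition~\ref{prop:step} gives
\[
x_j-e_j\le x_{j+1}\le x_j+(x_j\wedge K_j).
\]
So $M-O(1)\le x_m\le O(M)$. Together with $x_m\ge64$, this gives $x_m=\Theta(M)$. Now regard the $N/2^m$ nodes at level $m$ as sensors. They have $y_m\wedge K_m\ge1$, and $N/2^m\ge2x_m$ if $C$ is large. Applying \eqref{eq:third} to them yields
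\[
\log E_N^{-1}\ge\tfrac13\sqrt{N2^{-m}x_m}=\Theta\bigl(\sqrt{NM\nu}\bigr).\qedhere
\]
\end{proof}

In particular, fix $\alpha_0,\beta_0$ and let $q_0$ depend on $N$ in any way such that $N(1-q_0)\to\infty$. By \cite[Proposition 7]{Z11}, this is the condition for the root to receive data with probability tending to $1$. Since $\nu=\Theta(1-q_0)$, Corollary~\ref{cor:all} gives the decay rate
\[
\log E_N^{-1}=\Theta\bigl(\sqrt{N(1-q_0)}\bigr),
\]
and no strategy on a binary tree achieves a larger order.

\subsection{Asymptotically accurate sensors}

When the shape of the tree may be chosen and $q_0\in(0,1)$ is fixed, the factor $\sqrt2$ between Theorems~\ref{thm:main} and~\ref{thm:conv} disappears. Let $E_N^*$ be the least value of $E$ over all binary trees with $N$ identical sensors and all strategies.

\begin{Theorem}\label{thm:best}
Fix $q_0\in(0,1)$ and $\gamma>0$. There is $\mu_0$ such that, whenever $0<\alpha_0,\beta_0\le2^{-\mu_0}$, all sufficiently large integers $N$ satisfy
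\[
1-\gamma\le\frac{\log(1/E_N^*)}{\sqrt{N\,\log q_0^{-1}\,\log(\alpha_0\beta_0)^{-1}}}\le1+\gamma.
\]
\end{Theorem}

\begin{proof}
The denominator is $\sqrt{N\kappa(a+b)}$. The upper bound follows from \eqref{eq:conv2}, since $\Phi\le\kappa(a+b)$ and $\delta\to0$ as $\mu\to\infty$.

For the lower bound, assume $a\ge b$. The symbols $\sim$ and $o(1)$ refer to $\mu\to\infty$. Group the sensors into blocks of size $n=\lceil a/\kappa\rceil$, so that the failure of a whole block is about as likely as one false alarm. Within a block, relays forward lone bits and take the OR of two bits. Above the blocks, silence is read as $1$. A block then acts as a sensor that never fails, with Type I and Type II error probabilities at most
\[
q_0^n+n\alpha_0\le(n+1)2^{-a}=:2^{-U},\qquad n\beta_0(q_0+\beta_0)^{n-1}=:2^{-V}.
\]
The second bound holds because a miss requires one sensor to send $0$ and all the others to fail or send $0$. Since $\log n=o(a)$ and $n\log(1+\beta_0/q_0)=o(a)$, we have $U\sim a$ and $V\sim a+b$. Thus
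\[
UV/n\sim\kappa(a+b),\qquad 1-o(1)\le V/U\le2+o(1).
\]

We combine the blocks by AND and OR gates, in the manner of \cite{MS,Val}. Both gates map $(1,1)$ to $1$, so a relay that is forced to be silent is read correctly by its parent. Fix a large constant $J$. For large $N$, choose an integer $t\ge0$ with $S:=N/(4^tn)\in[J,4J)$, and put
\[
i=\bigl\lfloor\sqrt{SV/U}\bigr\rfloor,\qquad j=\bigl\lfloor\sqrt{SU/V}\bigr\rfloor.
\]
Using binary gates, take the AND of $i$ blocks, and then the OR of $j$ independent copies of the result. The two error probabilities are at most $j2^{-iU}$ and $(i2^{-V})^j$. Both are at most $2^{-Z}$, where
\[
Z=\min\{iU-\log j,\;jV-j\log i\}\ge\bigl(1-O(J^{-1/2})-o(1)\bigr)\sqrt{SUV}.
\]

A level of AND gates followed by a level of OR gates turns a common bound $p$ on the two errors into $4p^2$. After $t$ such pairs of levels, both errors are at most $\frac14(4\cdot2^{-Z})^{2^t}$. The construction uses $4^tijn\le N$ sensors. Any remaining sensors are placed in a subtree that a new root ignores. Therefore
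\[
\log(1/E_N^*)\ge2^t(Z-2)\ge\bigl(1-O(J^{-1/2})-o(1)\bigr)\sqrt{NUV/n}.
\]
Choose $J$ large and then $\mu_0$ large.
\end{proof}

\section{Conclusion}

Sensor failures leave the order $\sqrt N$ of the error exponent intact, but they change its coefficient. For $L_0$ bounded away from $1$ and $N$ large, that coefficient has order $\sqrt\Phi$, both for likelihood-ratio fusion and for the best strategy on any binary tree. For accurate sensors, we obtained sharp constants for likelihood-ratio fusion and, at fixed $q_0\in(0,1)$, the first-order optimum over all binary trees and strategies. For fixed sensors, we identified the prefactor of $P_N$.

We have not determined the exact optimal constant when the tree must be balanced, and our bounds do not match when $L_0\to1$. Relays that may stay silent on purpose have in effect a third symbol, and Theorem~\ref{thm:conv} does not apply to them.

\begin{thebibliography}{99}

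\bibitem{Tenney} R.~R. Tenney and N.~R. Sandell, ``Detection with distributed sensors,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~17, no.~4, pp.~501--510, 1981.

\bibitem{Tsi} J.~N. Tsitsiklis, ``Decentralized detection,'' \emph{Advances in Statistical Signal Processing}, vol.~2, pp.~297--344, 1993.

\bibitem{tandem} W.~P. Tay, J.~N. Tsitsiklis, and M.~Z. Win, ``On the subexponential decay of detection error probabilities in long tandems,'' \emph{IEEE Trans. Inform. Theory}, vol.~54, no.~10, pp.~4767--4771, 2008.

\bibitem{tree} W.~P. Tay, J.~N. Tsitsiklis, and M.~Z. Win, ``Bayesian detection in bounded height tree networks,'' \emph{IEEE Trans. Signal Process.}, vol.~57, no.~10, pp.~4042--4051, 2009.

\bibitem{fail} W.~P. Tay, J.~N. Tsitsiklis, and M.~Z. Win, ``On the impact of node failures and unreliable communications in dense sensor networks,'' \emph{IEEE Trans. Signal Process.}, vol.~56, no.~6, pp.~2535--2546, 2008.

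\bibitem{Gubner} J.~A. Gubner, E.~K.~P. Chong, and L.~L. Scharf, ``Aggregation and compression of distributed binary decisions in a wireless sensor network,'' in \emph{Proc. 48th IEEE Conf. on Decision and Control}, 2009, pp.~909--913.

\bibitem{Z12} Z.~Zhang, A.~Pezeshki, W.~Moran, S.~D. Howard, and E.~K.~P. Chong, ``Error probability bounds for balanced binary relay trees,'' \emph{IEEE Trans. Inform. Theory}, vol.~58, no.~6, pp.~3548--3563, 2012.

\bibitem{Z11} Z.~Zhang, A.~Pezeshki, W.~Moran, S.~D. Howard, and E.~K.~P. Chong, ``Error probability bounds for binary relay trees with crummy sensors,'' arXiv:1106.0061, 2011.

\bibitem{Z13} Z.~Zhang, E.~K.~P. Chong, A.~Pezeshki, W.~Moran, and S.~D. Howard, ``Detection performance in balanced binary relay trees with node and link failures,'' arXiv:1206.0244, 2012.

\bibitem{KM} Y.~Kanoria and A.~Montanari, ``Subexponential convergence for information aggregation on regular trees,'' in \emph{Proc. 50th IEEE Conf. on Decision and Control}, 2011, pp.~5317--5322; arXiv:1104.2939.

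\bibitem{MS} E.~F. Moore and C.~E. Shannon, ``Reliable circuits using less reliable relays,'' \emph{J. Franklin Inst.}, vol.~262, pp.~191--208 and 281--297, 1956.

\bibitem{Val} L.~G. Valiant, ``Short monotone formulae for the majority function,'' \emph{J. Algorithms}, vol.~5, pp.~363--366, 1984.

\bibitem{Bop} R.~B. Boppana, ``Amplification of probabilistic Boolean formulas,'' in \emph{Proc. 26th IEEE Symp. on Foundations of Computer Science}, 1985, pp.~20--29.

\bibitem{DZ} M.~Dubiner and U.~Zwick, ``Amplification by read-once formulas,'' \emph{SIAM J. Comput.}, vol.~26, no.~1, pp.~15--38, 1997.

\bibitem{Zsub} Z.~Zhang, E.~K.~P. Chong, A.~Pezeshki, W.~Moran, and S.~D. Howard, ``Submodularity and optimality of fusion rules in balanced binary relay trees,'' arXiv:1210.4507, 2012.

\bibitem{AS} A.~V. Aho and N.~J.~A. Sloane, ``Some doubly exponential sequences,'' \emph{Fibonacci Quart.}, vol.~11, pp.~429--437, 1973.

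\end{thebibliography}

\end{document}
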